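# Contrastive Explanations for Decision Lists Are Short and Easy to Find on Most Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous explanations of decision lists (DLs) are NP-hard to compute. In experiments, however, contrastive explanations (CXps) are found quickly and contain very few features. This paper proves that every DL behaves this way on most instances, provided that the features are independent and no class has probability above $1-\delta$. For a list of $R$ rules, all but a $2\delta$ fraction of the instances have a CXp of size
$$O\left(\log\frac1\delta\cdot\frac{\log R}{\log\log R}\right),$$
whatever the number of features, the size of their domains and the length of the rules. This bound is optimal. As a consequence, if no feature value is too rare, all *smallest* CXps of all but a $3\delta$ fraction of the instances can be computed in polynomial time. The degree of the polynomial is $O(\log(1/\delta))$, which is optimal under the randomized Exponential Time Hypothesis. Neither result holds for abductive explanations. The main tool is a new dimension-free isoperimetric inequality for sets whose sensitivity has exponential tails.

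## 1 Introduction

A decision list (DL) [16] classifies an instance by the first rule that it satisfies. Its predictions have two standard kinds of rigorous explanation [10]. An abductive explanation (AXp) is a minimal set of features whose values force the prediction. A contrastive explanation (CXp) is a minimal set of features whose values can be changed so as to alter it.

Ignatiev and Marques-Silva [9] showed that explaining DLs is NP-hard, unlike explaining decision trees (DTs). Their experiments gave a very different picture. On learned lists with up to 2055 rules, SAT solvers produced each explanation in negligible time. The average CXp never had more than 2.8 features, while the average AXp had up to 15.8. This leaves a basic question: are short, easily found explanations a property of those particular lists, or of decision lists as such?

Later work refined the worst-case analysis. Computing a CXp of a DL is NP-hard [1,14]. Ordyniak et al. [14] showed that finding a smallest CXp is W[2]-hard parameterized by its size, and becomes fixed-parameter tractable when rule length is also a parameter. For monotone models of sensitivity $s$ on $m$ features, Blanc et al. [3] find the smallest CXps with $s^{O(h)}\log m$ queries, where $h$ is their size. Both algorithms are efficient only if a very short CXp exists. For arbitrary classifiers, concentration of measure guarantees one of size $O(\sqrt m)$ on most instances [6], which is far too large. The isoperimetric result for DLs of Gourdeau et al. [8] goes in the opposite direction: it bounds the neighborhood of a rare class from above.

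This paper answers the question for independent features. The list is arbitrary, subject only to not being almost constant, and the instance is random. We prove that most instances have a CXp of size $O(\log R/\log\log R)$, where $R$ is the number of rules, and that no better bound holds.

The factor $\log\log R$ is what gives a polynomial algorithm for smallest CXps. Standard bounds on average sensitivity [5] lead to CXps of size $O(\log R)$. A search to that depth, with $O(\log R)$ choices per step, takes time $R^{O(\log\log R)}$. At the optimal depth, the same search takes polynomial time. We also prove that the degree of this polynomial is optimal up to a constant factor, assuming the randomized Exponential Time Hypothesis.

Section 2 fixes notation. Section 3 proves the isoperimetric inequality and the bound on CXp size. Section 4 gives the algorithms and the matching lower bounds, and compares CXps with AXps. Section 5 concludes.

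## 2 Preliminaries

### 2.1 Decision Lists and Explanations

**Decision lists.** There are $m$ features, each with a finite domain, and any number of classes. A *literal* has the form $x_j\in S$, where $S$ is a proper subset of the domain of feature $j$. A *rule* consists of a class and a conjunction of literals on distinct features. A DL $L$ is a sequence of rules ending in a default rule with no literals. The first rule satisfied by $x$ *fires*, and its class is the prediction $\tau(x)$.

We write $\|L\|$ for the length of the description of $L$, domains included. We write $R$ for the number of rules, or for 16 if there are fewer.

**Explanations.** An AXp of an instance $v$ is a minimal set $\mathcal X$ of features such that $\tau(x)=\tau(v)$ whenever $x$ agrees with $v$ on $\mathcal X$. A CXp is a minimal set $\mathcal Y$ such that $\tau(x)\ne\tau(v)$ for some $x$ that agrees with $v$ outside $\mathcal Y$. By minimality, such an $x$ differs from $v$ on all of $\mathcal Y$.

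Let $d$ denote Hamming distance, extended to sets by taking minima. The size $\operatorname{cxp}(v)$ of a smallest CXp is the distance from $v$ to the nearest point of another class.

**Random instances.** Let $\nu$ be a product distribution on feature space, and let $0<\delta\le1/3$. A DL is *$\delta$-balanced* for $\nu$ if no class has probability above $1-\delta$.

*Example 1.* Take $r=2^\ell\ge2$ disjoint blocks of $\ell$ Boolean features. Rule $i$ predicts $\oplus$ if block $i$ is all ones, and the default rule predicts $\ominus$. Under the uniform distribution, $\ominus$ has probability $(1-1/r)^r\in[1/4,1/2]$, so the list is $1/4$-balanced. Yet every CXp of the all-ones instance has $r$ features. Thus a logarithmic bound must allow exceptional instances.

### 2.2 The Boolean Cube

On $\{0,1\}^m$, expectations and probabilities refer to the uniform distribution. The point $x^i$ is $x$ with bit $i$ flipped, and $\{x,x^i\}$ is an *edge*. For a real function $f$, let
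$$\partial_if=\tfrac12\left(f|_{x_i=1}-f|_{x_i=0}\right).$$
For $\rho\in[0,1]$, let $T_\rho f(x)$ be the expected value of $f$ after each bit of $x$ is flipped independently with probability $(1-\rho)/2$. The operator $T_\rho$ is self-adjoint, with $T_1f=f$ and $T_0f=\mathbb E f$.

We use two standard facts. First,
$$\frac{d}{d\rho}\,\mathbb E[f\,T_\rho g]=\sum_i\mathbb E[\partial_if\cdot T_\rho\partial_ig], \tag{1}$$
since in the Fourier basis [12] both sides equal $\sum_{S\ne\emptyset}|S|\rho^{|S|-1}\hat f(S)\hat g(S)$. Second, on any finite probability space, Jensen's inequality gives
$$\mathbb E[a\xi]\le \mathbb E[a]\,\ln\frac{\mathbb E[ae^{\xi}]}{\mathbb E[a]} \tag{2}$$
for random variables $a\ge0$ and $\xi$ with $\mathbb E[a]>0$.

**Definition 1.** For $A\subseteq\{0,1\}^m$ and $x\in A$, let $s_A(x)=|\{i:x^i\notin A\}|$, and put $s_A=0$ outside $A$. The set $A$ is *$w$-smooth* if $\mathbb E[\mathbf 1_A\,e^{s_A/w}]\le3$.

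## 3 The Size of Contrastive Explanations

We show that the classes of a Boolean DL are smooth, and then that a large smooth set is close to every other large set. General features are treated last.

### 3.1 Smoothness of DLs

Exponential tail bounds for sensitivity are known for CNF and DNF formulas [7,15]. We need one for ordered rules of unbounded length. The second half of the proof uses Schuler's idea for shortening clauses [17].

**Lemma 1.** *For a DL on Boolean features, let $s(x)$ be the number of features $i$ such that different rules fire on $x$ and $x^i$. Put $W=\lceil\log_2R\rceil+3$ and $w=7W$. Then $\mathbb E\,e^{s/w}\le3$. In particular, every union of classes is $w$-smooth.*

*Proof.* Call $i$ a *threat* at $x$ if $x^i$ satisfies a rule that precedes the one firing on $x$. Let $t(x)$ be the number of threats. Each feature counted by $s(x)$ is a threat or occurs in the firing rule. Put $a=3/2$.

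*Short rules.* Suppose first that every rule has at most $W$ literals. We claim that
$$\mathbb E\,a^{t/(eW)}\le2. \tag{3}$$
For each $x$ and each threat $i$ at $x$, fix a rule witnessing the threat. This rule contains feature $i$. Form a random set $S$ by including each feature independently with probability $1/W$. Let $N$ count the threats $i$ whose witness meets $S$ exactly in $\{i\}$. For fixed $x$,
$$\mathbb E_S N\ge \frac{t(x)}W\left(1-\frac1W\right)^{W-1}\ge\frac{t(x)}{eW}.$$

Now fix $S$ and the bits of $x$ outside $S$. Scan, in list order, the rules that have exactly one literal on $S$ and whose other literals are true. Let $i_1,i_2,\dots$ be the distinct features of $S$ in order of first appearance in this scan, and let $l_1,l_2,\dots$ be their literals at those appearances.

If $N\ge r$, then at least $r$ first appearances precede the firing rule. Hence $l_1,\dots,l_r$ are all false, which has probability $2^{-r}$. Therefore
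$$\mathbb E\,a^N\le1+\sum_{r\ge1}(a^r-a^{r-1})2^{-r}=2.$$
Jensen's inequality over $S$ gives (3).

*Arbitrary rules.* Given $x$, start with $U=\emptyset$. While some rule has more than $W$ literals outside $U$ and $x$ satisfies the first $W$ of them, take the first such rule and add these $W$ features to $U$.

Suppose that this stops after $r$ steps. The sequence of chosen rules determines $U$ and the values of $x$ on $U$. It therefore determines a subcube $Q\ni x$ of probability $2^{-rW}$. At most $R^r$ subcubes arise for a given $r$.

Restrict the list to $Q$, and cut every remaining rule down to at most its first $W$ literals outside $U$. Call the result $L_Q$, and let $t_Q$ count its threats. By the stopping condition, $x$ satisfies no rule that was cut. So $L_Q$ and $L$ fire the same rule on $x$, and that rule has at most $W$ literals outside $U$. Moreover, every threat of $L$ at $x$ outside $U$ is a threat of $L_Q$. Thus
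$$s(x)\le(r+1)W+t_Q(x).$$
Applying (3) on each $Q$, and using $R2^{-W}\le1/8$, we obtain
$$\mathbb E\,a^{s/(eW)}\le\sum_{r\ge0}8^{-r}\cdot2a^{(r+1)/e}<3.$$
The lemma follows because $(\ln a)/e>1/7$. ∎

### 3.2 An Isoperimetric Inequality

**Theorem 1.** *Let $w\ge2$ and $k\ge1$. Let $A,B\subseteq\{0,1\}^m$ each have probability at least $e^{-k}$, and suppose that $A$ is $w$-smooth. Then*
$$d(A,B)\le1400\,\frac{k\,w}{\ln w}.$$

No structure is assumed of $B$. The proof uses the following lemma, which limits how quickly noise can change the overlap of two slowly varying functions. Deriving concentration from identity (1) is a standard method [4].

**Lemma 2.** *Let $\varphi:\{0,1\}^m\to[0,1]$ be nonzero. Let $\psi:\{0,1\}^m\to(0,1]$ satisfy $\psi(x^i)\le e^\theta\psi(x)$ for all $x$ and $i$, where $0<\theta\le1$. Assign each edge to one of its endpoints, and let $V(x)$ be the sum of $|\varphi(x^i)-\varphi(x)|$ over the edges assigned to $x$. Suppose that*
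$$V\le H\varphi\,\xi\quad\text{pointwise},\qquad \mathbb E[\varphi e^{\xi}]\le\Lambda,$$
*for a function $\xi$ and constants $H>0$ and $\Lambda>1$. Then the function $u(\rho)=\ln\big(\Lambda/\mathbb E[\varphi\,T_\rho\psi]\big)$ satisfies*
$$u(1)\le e^{\theta H(1-\rho)}\,u(\rho)\qquad(0\le\rho\le1).$$

*Proof.* Let $G(\rho)=\mathbb E[\varphi\,T_\rho\psi]$. Since $0<G\le1$, we have $u>0$. At every point,
$$|\partial_i\psi|\le\tfrac12(e^\theta-1)\psi\le\theta\psi,$$
and so $|T_\rho\partial_i\psi|\le\theta\,T_\rho\psi$. The left side of this last inequality does not depend on $x_i$. On each edge in direction $i$, we may therefore evaluate the right side at the assigned endpoint. By (1), (2) and $T_\rho\psi\le1$,
$$|G'|\le\theta\,\mathbb E[V\,T_\rho\psi]\le\theta H\,\mathbb E[\varphi\,(T_\rho\psi)\,\xi]\le\theta H\,G\ln\frac\Lambda G .$$
Hence $|u'|\le\theta Hu$. Integrate $(\ln u)'$ from $\rho$ to 1. ∎

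Taking $\varphi=\mathbf 1_A$ gives a distance bound of $O(kw)$. To gain the logarithm, we pass to a slightly noisy version $P$ of $\mathbf 1_A$. Roughly, the function $\ln\ln(1/P)$ varies by $O(w)$ in total over the edges at a typical point, as the indicator does. But it rises by about $\ln w$ between $A$ and a distant set, whereas the indicator changes only by 1.

*Proof of Theorem 1.* Let $\Delta=d(A,B)$.

*Step 1: a first bound.* Take $\varphi=\mathbf 1_A$, and assign each edge leaving $A$ to its endpoint in $A$. Smoothness says that Lemma 2 applies with
$$H=w,\qquad \xi=s_A/w,\qquad \Lambda=3. \tag{4}$$
Let $\psi(x)=e^{-d(x,B)/w}$ and $\theta=1/w$. Then $u(1)\ge\ln3+\Delta/w$ and $u(0)\le\ln3+2k$. The inequality $u(1)\le e\,u(0)$ gives $\Delta\le8kw$.

This proves the theorem if $\ln w\le26$. From now on assume $\ln w>26$.

*Step 2: noise rarely carries distant points into $A$.* Put $p=1/(4w)$. Let $y$ be obtained from $x$ by flipping each bit independently with probability $p$, and define
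$$P(x)=\Pr[y\in A\mid x]=T_{1-2p}\mathbf 1_A(x),\qquad F=\{x:d(x,A)\ge\Delta/2\}.$$
Note that $P>0$ and $B\subseteq F$.

Use (4) again, now with $\psi(x)=e^{-d(x,F)}$ and $\theta=1$. Here $u(1)\ge\Delta/2$, so $u(1-2p)\ge e^{-1/2}\Delta/2\ge\Delta/4$. By self-adjointness,
$$\mathbb E[P\,\mathbf 1_F]\le\mathbb E[P\psi]=\mathbb E[\mathbf 1_A\,T_{1-2p}\psi]\le3e^{-\Delta/4}. \tag{5}$$

*Step 3: the variation of $P$.* Define
$$Z=|\{i:y_i\ne x_i,\ y^i\notin A\}|,\qquad M(x)=\mathbb E[\mathbf 1_A(y)\,e^Z\mid x].$$
If $x$ is uniform, then $y$ is uniform and independent of the set of flipped bits. Given $y\in A$, the variable $Z$ is thus binomial with parameters $s_A(y)$ and $p$. Since $(e-1)p\le1/w$,
$$\mathbb E M=\mathbb E\big[\mathbf 1_A\,(1+(e-1)p)^{s_A}\big]\le3. \tag{6}$$

Fix $x$ and $i$, and let $y'$ be $y$ conditioned on $y_i\ne x_i$. Then
$$P(x^i)-P(x)=(1-2p)\,\mathbb E\big[\mathbf 1_A(y')-\mathbf 1_A((y')^i)\big]\le\frac1p\Pr[y\in A,\ y_i\ne x_i,\ y^i\notin A\mid x].$$
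Write $z_+=\max(z,0)$. Summing over $i$ and applying (2) conditionally on $x$ gives
$$\sum_i\big(P(x^i)-P(x)\big)_+\le4w\,\mathbb E[\mathbf 1_A(y)Z\mid x]\le4w\,P(x)\ln\frac{M(x)}{P(x)}. \tag{7}$$

*Step 4: a better weight.* Put $\beta=26k/\ln w\le k$, and define
$$g(z)=\left(1+\frac{\ln(1/z)}{2k}\right)^{-\beta}\quad(0<z\le1),\qquad g(0)=0.$$
The function $g$ is continuous and increasing. With $\lambda=\ln(1/z)$,
$$z\,g'(z)=\frac{\beta\,g(z)}{2k+\lambda},\qquad \frac{d}{d\lambda}\ln g'(e^{-\lambda})=1-\frac{\beta+1}{2k+\lambda}\ge0.$$
So $g$ is concave on $[0,1]$. As $g(0)=0$ and $g(1)=1$, it follows that $g(z)\ge z$.

Now take $\varphi=g\circ P$, and assign each edge to an endpoint with the smaller value of $P$. By concavity and (7),
$$V\le g'(P)\cdot4wP\ln\frac MP=4w\beta\,\varphi\,\frac{\ln(1/P)+\ln M}{2k+\ln(1/P)}\le4w\beta\,\varphi\left(1+\frac{(\ln M)_+}{2k}\right).$$
In view of (6), Lemma 2 applies with
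$$H=\frac{2w\beta}{k}=\frac{52\,w}{\ln w},\qquad \xi=2k+(\ln M)_+,\qquad \Lambda=4e^{2k}.$$

Let $\psi(x)=e^{-d(x,B)/H}$ and $\theta=1/H\le1$. We have $\mathbb E\varphi\ge\mathbb E P\ge e^{-k}$ and $\mathbb E\psi\ge e^{-k}$. Hence $u(0)\le4k+\ln4$. The inequality $u(1)\le e\,u(0)$ now yields
$$\ln\frac1{\mathbb E[\varphi\psi]}\le e(4k+\ln4)-(2k+\ln4)\le12k. \tag{8}$$

*Step 5: conclusion.* Suppose that $\Delta\ge26kH$. A point outside $F$ has distance more than $\Delta/2$ from $B$, so $\psi\le e^{-13k}$ there. For the points of $F$, concavity and (5) give
$$\mathbb E[\varphi\,\mathbf 1_F]=\mathbb E\,g(P\mathbf 1_F)\le g\big(3e^{-\Delta/4}\big)\le\left(\frac{\Delta}{8k}\right)^{-\beta}\le w^{-\beta/2}=e^{-13k}.$$
Here we used $\ln3\le2k$ and $\Delta/(8k)\ge169w/\ln w\ge\sqrt w$. Consequently
$$\mathbb E[\varphi\psi]\le2e^{-13k}<e^{-12k},$$
which contradicts (8). Thus $\Delta<26kH=1352\,kw/\ln w$. ∎

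### 3.3 Arbitrary DLs and Product Distributions

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $L$ be any DL, $\nu$ any product distribution, and $0<\delta\le1/3$. Put*
$$\Delta(R,\delta)=C\,\ln\frac1\delta\cdot\frac{\ln R}{\ln\ln R}.$$

1. *If $A$ is a union of classes with $\nu(A)\ge\delta$, then $\Pr_{v\sim\nu}[d(v,A)>\Delta(R,\delta)]\le\delta$.*
2. *If $L$ is $\delta$-balanced for $\nu$, then $\operatorname{cxp}(v)\le\Delta(R,\delta)$ with probability at least $1-2\delta$.*

*Proof.* For part 1, let $B=\{v:d(v,A)>\Delta(R,\delta)\}$, and suppose that $\nu(B)>\delta$.

Draw $a,b$ independently from $\nu$. For $z\in\{0,1\}^m$, let $x(z)$ take its $j$th value from $a$ if $z_j=0$ and from $b$ otherwise. If $z$ is uniform and $\bar z$ is its complement, then $x(z)$ and $x(\bar z)$ are independent samples from $\nu$. Hence, for some fixed $a$ and $b$,
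$$\Pr_z[x(z)\in A,\ x(\bar z)\in B]\ge\delta^2.$$
The preimages $A',B'$ of $A,B$ under $z\mapsto x(z)$ therefore both have probability at least $\delta^2$.

Under this substitution, each literal becomes a constant or a Boolean literal. So $z\mapsto\tau(x(z))$ is computed by a Boolean DL with at most $R$ rules. By Lemma 1, $A'$ is $w$-smooth with $w=7(\lceil\log_2R\rceil+3)$. The substitution does not increase distances, and Theorem 1 with $k=2\ln(1/\delta)$ gives
$$d(A,B)\le d(A',B')\le2800\ln\frac1\delta\cdot\frac w{\ln w}\le\Delta(R,\delta)$$
for a large enough absolute constant $C$. This contradicts the definition of $B$.

For part 2, split the classes into two groups, each of probability at least $\delta$. If some class has probability at least $\delta$, it can serve as one group. Otherwise, collect classes until their total probability first reaches $\delta$. The total is then below $2\delta\le1-\delta$. Apply part 1 to both groups. ∎

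**Beyond decision lists.** A CNF formula is a DL with one rule per clause and a default rule. So if a formula with $R$ clauses is satisfied by at least a $\delta$ fraction of all assignments, then all but a $\delta$ fraction lie within $O(\log(1/\delta)\log R/\log\log R)$ flips of a model.

Theorem 1 also applies to any Boolean function of maximum sensitivity $s\ge2$, since its classes are $s$-smooth. If such a function is $\delta$-balanced under the uniform distribution, with $\delta$ fixed, then all but a $2\delta$ fraction of its instances have a CXp of size $O(s/\log s)$. On these instances, the algorithm of Blanc et al. [3] for monotone functions makes only $2^{O(s)}\log m$ queries.

## 4 Computing Contrastive Explanations

### 4.1 Polynomial Time on Most Instances

The algorithm is a version of the bounded search of Ordyniak et al. [14]. Theorem 2 supplies the bound on its depth. The algorithm does not know the distribution, and its output is correct on every instance.

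**Theorem 3.** *There is a deterministic algorithm that outputs all smallest CXps of a given instance $v$ of a non-constant DL $L$, with the following guarantee. Suppose that $L$ is $\delta$-balanced for a product distribution $\nu$ under which every value of every feature has probability at least $\sigma$. Then, with probability at least $1-3\delta$ over $v\sim\nu$, the running time is*
$$\|L\|^{O(1)}\cdot R^{\,O(\gamma\ln(1/\delta))},\qquad\text{where}\quad \gamma=1+\frac{\ln\big(\ln(1/\delta)/\sigma\big)}{\ln\ln R}.$$
*In particular, the time is polynomial whenever $\delta$ is fixed and $\sigma\ge(\log R)^{-O(1)}$.*

*Proof.* For a radius $h$, call a rule *near* if at most $h$ of its literals are false at $v$. Every rule satisfied by a point within distance $h$ of $v$ is near.

For each near rule $j$, explore all sequences of at most $h$ moves starting from $v$. A move assigns any value to one feature that occurs in rule $j$ or in the rule firing at the current point. Whenever the current point has a class other than $\tau(v)$, record the set of features on which it differs from $v$. Every recorded set has size at most $h$ and contains a CXp.

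Conversely, every CXp $\mathcal Y$ of size at most $h$ is recorded. To see this, let $x^*$ witness $\mathcal Y$, and let $j$ be the rule firing on $x^*$. This rule is near. Suppose that the current point $y$ arose from $v$ by copying some values of $x^*$, and that $\tau(y)=\tau(v)$. There are two cases:

- The point $y$ falsifies a literal of rule $j$, which $x^*$ satisfies.
- The point $y$ satisfies rule $j$ but fires an earlier rule, which has a literal that $x^*$ falsifies.

In both cases a permitted move copies one more differing value from $x^*$. After at most $|\mathcal Y|$ such moves the class changes. By minimality, the set then recorded is $\mathcal Y$.

The algorithm tries $h=1,2,\dots$ and stops at the first radius for which a set is recorded. That radius is $\operatorname{cxp}(v)$, and the recorded sets are exactly the smallest CXps.

It remains to bound the time. Let $\Delta=\Delta(R,\delta)$. By Theorem 2, the algorithm stops with $h\le\Delta$, except with probability $2\delta$.

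The literals of a rule are false at $v$ independently, each with probability at least $\sigma$. If a rule has at least $\ell$ literals and $X$ of them are false, then
$$\Pr[X\le\Delta]\le2^{\Delta}\,\mathbb E\,2^{-X}\le e^{\Delta-\sigma\ell/2}.$$
Take $\ell=(2/\sigma)(\Delta+\ln(R/\delta))$. Except with probability $\delta$, every rule that is near for a radius $h\le\Delta$ has fewer than $\ell$ literals.

Domains have size at most $1/\sigma$, so each step offers at most $2\ell/\sigma$ moves. The total time is at most $\|L\|^{O(1)}(2\ell/\sigma)^{\Delta}$. Finally, $\ln(2\ell/\sigma)=O(\gamma\ln\ln R)$, and hence
$$\Delta\,\ln(2\ell/\sigma)=O\big(\gamma\,\ln(1/\delta)\,\ln R\big).\qquad∎$$

Running the search with radius $\lfloor\Delta\rfloor$ and keeping the minimal recorded sets lists all CXps of size at most $\Delta$, within the same time bound.

If one subset-minimal CXp is enough, the assumption on $\sigma$ can be replaced by a bound on the domain size. The familiar heuristic of moving a counterexample back towards the instance then works, without any access to the rules.

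**Proposition 1.** *Let $L$ be $\delta$-balanced for an arbitrary product distribution $\nu$ over domains of size at most $D$. There is an algorithm that finds a CXp of $v\sim\nu$ using only samples from $\nu$ and evaluations of $\tau$. It draws at most $1/\delta$ samples in expectation. With probability at least $1-\delta$, it then needs $m+R^{O(\delta^{-2}\log D)}$ further evaluations.*

*Proof.* Draw $y\sim\nu$ until $\tau(y)\ne\tau(v)$. For $j=1,\dots,m$, replace $y_j$ by $v_j$ unless this changes $\tau(y)$. Suppose that $N$ features still differ. Try all of the at most $D^N$ assignments to them, and select a point of another class that is closest to $v$. The features on which this point differs from $v$ form a CXp.

To bound $N$, first omit the conditioning on $\tau(y)\neq\tau(v)$. As in the proof of Theorem 2, write $y=x(z)$ and $v=x(\bar z)$, and fix $a,b$. Step $j$ flips $z_j$ exactly when this preserves the class. This map is an involution of the cube, so $z$ is uniform before every step. The expected number of refused steps is therefore at most $\mathbb E s$, and $\mathbb E s\le w\ln3$ by Lemma 1 and Jensen's inequality.

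For each $v$, the conditioning event has probability at least $\delta$. Thus $\mathbb E N\le(w\ln3)/\delta$ in the actual algorithm. By Markov's inequality, $N=O(\delta^{-2}\log R)$ with probability at least $1-\delta$. ∎

*Remark 1.* Limited dependence between features can be allowed. Suppose that instances come from a distribution $\pi$ whose Kullback–Leibler divergence from $\nu$ is at most $\kappa$. The data-processing inequality gives
$$\pi(E)\le\frac{\kappa+\ln2}{\ln(1/\nu(E))}$$
for every event $E$. Taking $\delta=\frac13e^{-(\kappa+1)/\varepsilon}$, the conclusions of Theorems 2 and 3 thus hold with probability at least $1-\varepsilon$ under $\pi$, provided their hypotheses hold for $\nu$.

### 4.2 Matching Lower Bounds

The *randomized Exponential Time Hypothesis* (see [11]) states that, for some $\eta>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\eta n})$.

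**Theorem 4.** *Consider Boolean features, two classes and uniformly random instances.*

1. *For every $\delta\le e^{-22}$ and every sufficiently large $R\ge\ln^2(1/\delta)$, some $\delta$-balanced DL with at most $R$ rules has $\operatorname{cxp}(v)=\Omega(\Delta(R,\delta))$ with probability at least $3/4$.*
2. *Under the randomized Exponential Time Hypothesis, there is $c>0$ such that the following holds for every sufficiently small fixed $\delta$. No algorithm, even a randomized one, finds for every $\delta$-balanced DL $L$ a smallest CXp of a random instance, with probability at least $1/2$, within time $O(\|L\|^{c\ln(1/\delta)})$.*

The proof uses Talagrand's random monotone DNF [19], which O'Donnell and Wimmer [13] used to approximate majority. Its terms are taken a logarithmic factor longer, so that the error is one-sided. See Blais et al. [2] for one-sided DNF approximation of monotone functions.

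*Proof.* *The gadget.* For a large integer $q$, take a block of $q^2$ features, and put
$$\alpha=\frac12-\frac2q,\qquad t=\lceil2q\ln q\rceil,\qquad K=\lceil q^2\alpha^{-t}\rceil=2^{O(q\log q)}.$$
Draw $K$ terms, each the conjunction of $t$ positive literals chosen uniformly and independently. Let $G$ be the set of points satisfying none of them.

A point with at least $q^2/2-2q$ ones lies in $G$ with probability at most $(1-\alpha^t)^K\le e^{-q^2}$. By a union bound, with probability $1-o(1)$ no such point lies in $G$.

A point with at most $q^2/2-3q$ ones lies outside $G$ with probability at most
$$K(\alpha-1/q)^t\le2q^2e^{-2t/q}\le2/q^2.$$
By Markov's inequality, with probability $1-o(1)$ at least half of these points lie in $G$. Their threshold is six standard deviations below the mean. The central limit theorem then gives $\Pr[G]\ge e^{-22}$ for large $q$. Call the gadget *good* if both of these high-probability events occur.

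Let $b=\lfloor\ln(1/\delta)/22\rfloor\ge1$, and take $b$ disjoint copies of a good gadget. Then $\delta\le\Pr[G^b]\le1/2$.

By Chebyshev's inequality and symmetry, a uniform block has fewer than $q^2/2-q$ ones with probability at most $1/8$. So with probability at least $3/4$, at least half of the blocks have at least $q^2/2-q$ ones. Each such block has distance more than $q$ from $G$. Therefore
$$\Pr_v\big[d(v,G^b)>bq/2\big]\ge3/4. \tag{9}$$

*Part 1.* Use the $bK$ terms as rules predicting $\ominus$, followed by a default rule predicting $\oplus$. This list is $\delta$-balanced. Since $b\le\sqrt R$, we can choose $q=\Omega(\ln R/\ln\ln R)$ with $bK+1\le R$. The claim follows from (9).

*Part 2.* Let $\Phi$ be a non-tautological 3-CNF formula on $n$ variables. Let $q$ be least such that $Jr\ge n$, where $J=\lfloor bq/2\rfloor$ and $r=\lfloor\log_2q\rfloor$. For large $n$ we have $q\log q=O(n/b)$, with an absolute implied constant.

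Sample a gadget and take $b$ copies of it. Add $J$ groups of new features, with the features of each group indexed by the nonzero vectors of $\mathbb F_2^r$. The *syndrome* of a group is the sum of the indices of its features that equal 1. Read the first $n$ bits of the syndromes as an assignment to $\Phi$. Any assignment can be reached by at most one flip per group.

Predict $\oplus$ if the blocks lie in $G^b$ or the syndromes satisfy $\Phi$, and predict $\ominus$ otherwise. Each clause depends on at most three groups, so its falsifying points are described by at most $2^{3q}$ terms. Conjoining these terms with the gadget terms expresses class $\ominus$ as a DNF formula with at most $bK\,|\Phi|\,2^{3q}$ terms. This gives a DL $L$, constructible in time $2^{O(n/b)}$, with $\|L\|\le2^{C_1n/b}$ for an absolute constant $C_1$ and large $n$.

The syndromes of a uniform instance are uniform. So if the gadget is good, class $\ominus$ has probability at least $\frac12\cdot\frac18$, and $L$ is $\delta$-balanced.

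Draw a uniform $v$, and accept if its syndromes satisfy $\Phi$. Otherwise run the supposed algorithm for its allotted time, flip the features it returns, and accept if the new syndromes satisfy $\Phi$. An unsatisfiable formula is never accepted.

Suppose that $\Phi$ is satisfiable, the gadget is good, the event in (9) holds, and we did not accept immediately. Then $\tau(v)=\ominus$ and $\operatorname{cxp}(v)\le J\le bq/2$. Flipping a smallest CXp produces a point of class $\oplus$ whose blocks cannot lie in $G^b$. Its syndromes must therefore satisfy $\Phi$. Hence a satisfiable formula is accepted with probability at least $1/2-1/4-o(1)$.

Since $\ln(1/\delta)\le44b$, a constant number of repetitions decides 3-SAT in time $2^{O(n/b)}+O(2^{44cC_1n})$. For small enough $c$ and $\delta$, this contradicts the hypothesis. ∎

**CXps vs. AXps.** Neither Theorem 2 nor Theorem 3 has an analogue for AXps. In Example 1, an AXp of an instance of class $\ominus$ must contain a feature from each of the $r$ blocks. So a constant fraction of the instances have only AXps of size $\Omega(R)$.

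For the running time, the reduction of [9] can be made balanced. Given a non-tautological CNF formula $\Phi(y)$, let $\tau(x_0,y)$ be the exclusive or of $x_0$ and $\Phi(y)$. A DL computes this function with two rules per clause and two final rules, and both classes have probability exactly $1/2$. If $\Phi$ is unsatisfiable, the feature $x_0$ alone is the unique AXp of every instance. If $\Phi$ is satisfiable, it is an AXp of none. Thus an AXp of any instance decides satisfiability.

**DLs vs. DSs and DTs.** A decision set (DS) whose rules never conflict can be read as a DL, so all the upper bounds apply to it. The lists in Theorem 4 are DSs with a default rule, so the lower bounds apply too.

DTs have even shorter CXps. Talagrand's inequality [18] states that $\Pr[B]\Pr[d_T(x,B)\ge t]\le e^{-t^2/4}$ under any product measure. Here $d_T(x,B)$ is the maximum, over nonnegative weight vectors of Euclidean norm 1, of the weighted Hamming distance from $x$ to $B$.

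Consider a Boolean DT with $R$ leaves, a class $A$ and a set $B$, both of uniform probability at least $\delta$. Leaves of depth greater than $h=\log_2(2R/\delta)$ have total probability at most $\delta/2$. For any other $x\in A$, weighting the features on its path equally gives $d_T(x,B)\ge d(A,B)/\sqrt h$. Hence $d(A,B)\le2\sqrt{h\ln(2/\delta^2)}$, which is $O(\sqrt{\log R})$ for fixed $\delta$. By Theorem 4, the bound for DLs is almost quadratically larger.

## 5 Conclusions

For independent features, short contrastive explanations are a property of every decision list that is not almost constant. Most instances have a CXp of size $O(\log R/\log\log R)$, and this order is optimal. If no feature value is too rare, all smallest CXps of most instances can be found in polynomial time. In this setting the NP-hardness of contrastive explanation is confined to exceptional instances, whereas abductive explanation can be hard on all of them.

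These results are asymptotic. The constants have not been optimized, and they are too large to predict the particular averages measured in [9]. The main open question is how far independence can be relaxed beyond Remark 1, for example to weakly dependent graphical models.
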